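\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Sys}{\mathit{Sys}}
\newcommand{\Int}{\mathit{Int}}
\newcommand{\hl}[1]{\textbf{#1}}
\newcommand{\tr}[1]{\xrightarrow{#1}}

\title{Reachability in Linear and Star-Like Cooperating Systems\\ is PSPACE-Complete: A Proof by Swapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Majster-Cederbaum and Semmelrock proved, with two different reductions, that reachability in interaction systems is PSPACE-complete when the components are arranged in a line or in a star. We obtain both results from one reduction that has three rules and starts directly from a Turing machine. Its only requirement on the communication structure is connectedness. It therefore applies to every family of connected graphs, one of each size, that can be constructed in polynomial time.
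\end{abstract}

\section{Introduction}

A cooperating system is assembled from finite components that synchronize with each other. Its number of states can be exponential in the number of components, and the question whether a given state can be reached is PSPACE-complete. See \cite{MM08} for interaction systems and \cite{JLL77,Esp98} for related classes of Petri nets. One might hope that the problem becomes easier when the architecture is simple, as in a pipeline or in a server with its clients. Majster-Cederbaum and Semmelrock \cite{MS13} showed that it does not: reachability is PSPACE-complete both for linear and for star-like interaction systems.

Their proof treats the two architectures separately. For the line, the components are the tape cells of a Turing machine, and a technique from \cite{MS10} is invoked to obtain a single target state. For the star, the hardness of general systems \cite{MM08} is transferred by a controller that first tests and then executes each interaction.

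Here we give one argument for both cases. We cut a configuration of a Turing machine into tokens, one for the head and one for each cell, and write the tape position on each token. It is then irrelevant which component holds which token, so we may allow neighbors to swap their tokens freely. In a connected architecture the head token can now meet the cell token that it needs. The hardness proof uses no intermediate complete problem and no communication protocol, and it has no case distinction on the architecture. The token encoding comes from Petri nets \cite{JLL77,Esp98} and the swapping from population protocols \cite{AADFP06}. Our contribution is to combine them into a short proof.

Section~\ref{is} fixes the model, and Section~\ref{main} contains the whole proof. Section~\ref{gen}, which that proof does not need, shows that swapping also yields the transformation of general systems given in \cite{MS13}. Earlier work is discussed in Section~\ref{con}.

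\section{Interaction Systems}\label{is}

We use the interaction systems of G\"ossler and Sifakis \cite{GS05} in the version of \cite{MS13}.

\begin{definition}
An \hl{interaction model} consists of a finite set $K$ of \hl{components}, pairwise disjoint finite sets $A_i$ ($i\in K$) of \hl{ports}, and a set $\Int$ of \hl{interactions}. An interaction is a nonempty set of ports with at most one port from each $A_i$. Every port must belong to some interaction. An \hl{interaction system} adds for each $i\in K$ a \hl{local behavior} $T_i=(Q_i,A_i,\to_i,q_i^0)$, where $Q_i$ is a finite set of states, ${\to_i}\subseteq Q_i\times A_i\times Q_i$ and $q_i^0\in Q_i$.
\end{definition}

\begin{definition}
A \hl{global state} is a tuple $q\in\prod_{i\in K}Q_i$. For $\alpha\in\Int$ there is a \hl{global transition} $q\tr{\alpha}q'$ if $q_i\tr{a}_iq_i'$ whenever $a\in\alpha\cap A_i$, and $q_i=q_i'$ whenever $\alpha\cap A_i=\emptyset$. The \hl{reachability problem} asks, for a given system and global state $q$, whether a sequence of global transitions leads from $q^0=(q_i^0)_{i\in K}$ to $q$.
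\end{definition}

\begin{definition}
The \hl{interaction graph} has node set $K$. Two different components are adjacent in it if some interaction contains a port of each. A system is \hl{linear} if this graph is a path with at least two nodes, and \hl{star-like} if it is a star with at least three nodes.
\end{definition}

We shall describe systems by rules that rewrite the states of two neighbors.

\begin{definition}\label{rules}
Let $G=(K,E)$ be a connected graph with at least two nodes, $D$ a finite set of \hl{tokens}, $R$ a nonempty set of \hl{rules} $(u,v)\mapsto(u',v')$ with $u,v,u',v'\in D$, and $q^0\in D^K$. The system $\Sys(G,R,q^0)$ has components $K$, local state sets $Q_i=D$ and initial state $q^0$. For each ordered pair $(i,k)$ of adjacent nodes and each rule $(u,v)\mapsto(u',v')$ it has two new ports $a\in A_i$ and $a'\in A_k$, the interaction $\{a,a'\}$, and the local transitions $u\tr{a}_iu'$ and $v\tr{a'}_kv'$.
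\end{definition}

\begin{remark}\label{size}
Every port lies in an interaction, and the interaction graph is exactly $G$. A global transition is precisely the application of a rule to the tokens held by two neighbors. There are $2|E||R|\le 2|K|^2|D|^4$ interactions, each with two ports and two local transitions, so the system can be written down in polynomial time.
\end{remark}

\section{PSPACE-completeness of Reachability in Linear and Star-Like Systems}\label{main}

Let $M$ be a deterministic one-tape Turing machine with tape alphabet $\Gamma$, state set $P$ disjoint from $\Gamma$, accepting state $p^Y$, rejecting state $p^N$ and transition function
\[
\delta:(P\setminus\{p^Y,p^N\})\times\Gamma\to P\times\Gamma\times\{-1,+1\}.
\]
Let $x$ be an input on which the head stays within the cells $1,\dots,m$, and let $G$ be any connected graph on $\{0,\dots,m\}$.

The set of tokens is $D=(P\cup\Gamma)\times\{1,\dots,m\}$. A \hl{head token} $(p,j)$ says that $M$ is in state $p$ and scans cell $j$. A \hl{cell token} $(\gamma,j)$ says that cell $j$ contains $\gamma$. A global state \hl{represents} the configuration with state $p$, head position $j$ and tape contents $\gamma_1\dots\gamma_m$ if its $m+1$ entries are, in some order,
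\[
(p,j),\ (\gamma_1,1),\ \dots,\ (\gamma_m,m).
\]
Let $q^0$ be the global state that lists the tokens of the initial configuration in the displayed order. Put $Y=(p^Y,1)$, and let $R$ consist of the following rules, for all tokens for which they are defined.
\[
\begin{array}{lrcll}
\text{a) \hl{swap}} & (u,v)&\mapsto&(v,u),\\[3pt]
\text{b) \hl{step}} & \bigl((p,j),(\gamma,j)\bigr)&\mapsto&\bigl((p',j+d),(\gamma',j)\bigr) &\text{if }\delta(p,\gamma)=(p',\gamma',d),\\[3pt]
\text{c) \hl{finish}} & \bigl((p^Y,j),v\bigr)&\mapsto&(Y,Y).
\end{array}
\]

\begin{example}
Let $G$ be the path $0,1,2,3$ and $\delta(p,\gamma)=(p',\gamma',-1)$. One move of $M$ can be carried out by two swaps and a step:
\[
\begin{array}{lcccc}
 & (p,3)&(\beta,1)&(\beta,2)&(\gamma,3)\\
\text{swap}\quad & (\beta,1)&(p,3)&(\beta,2)&(\gamma,3)\\
\text{swap} & (\beta,1)&(\beta,2)&(p,3)&(\gamma,3)\\
\text{step} & (\beta,1)&(\beta,2)&(p',2)&(\gamma',3)
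\end{array}
\]
If $G$ is the star with center $0$, the step applies to the first row at once.
\end{example}

\begin{theorem}\label{sim}
Suppose that on input $x$ the head of $M$ stays within the cells $1,\dots,m$, and let $G$ be a connected graph on $\{0,\dots,m\}$. Then $M$ accepts $x$ iff $(Y,\dots,Y)$ is reachable in $\Sys(G,R,q^0)$.
\end{theorem}

\begin{proof}
Let $q$ represent a configuration $c$ of the computation of $M$ on $x$, with head token $(p,j)$ and $p\ne p^Y$. No finish rule applies to $q$. A swap leads to a state that again represents $c$. A step can only involve the tokens $(p,j)$ and $(\gamma_j,j)$, and it leads to a state that represents the successor of $c$.

Suppose that $M$ does not accept $x$. By induction, every reachable state then represents a configuration of the computation, and so does not contain $Y$.

Suppose that $M$ accepts $x$, and let $q$ and $c$ be as above. Since $G$ is connected, we can swap $(p,j)$ along a shortest path until it is next to $(\gamma_j,j)$. Then we apply the step rule, which is defined because the head stays within $1,\dots,m$. Repeating this, we reach a state in which some component holds a token $(p^Y,j')$. Take a spanning tree of $G$ rooted at that component and apply the finish rule to its edges, from the root outwards. The result is $(Y,\dots,Y)$.
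\end{proof}

\begin{theorem}\label{complete}
The reachability problem is PSPACE-complete for linear interaction systems and for star-like interaction systems. More generally, for $m\ge2$ let $G_m$ be a connected graph on $\{0,\dots,m\}$ that can be computed in time polynomial in $m$. Then the problem is PSPACE-complete for the systems whose interaction graph is one of the $G_m$.
\end{theorem}

\begin{proof}
In any interaction system, a path to the target can be guessed one transition at a time while storing only the current global state. Hence the problem is in NPSPACE, which equals PSPACE by Savitch's theorem \cite{Sav70}.

For hardness, let $L$ be a language in PSPACE, decided by a deterministic one-tape machine $M$ in polynomial space $s(n)\ge n+1$. On input $x$ the head stays within distance $s(|x|)$ of its starting cell. Number these $m=2s(|x|)+1$ cells $1,\dots,m$. Since $|D|=(|P|+|\Gamma|)\,m$, Remark~\ref{size} shows that $\Sys(G_m,R,q^0)$ has interaction graph $G_m$ and can be computed from $x$ in polynomial time. By Theorem~\ref{sim}, $(Y,\dots,Y)$ is reachable in it iff $x\in L$. Choosing paths or stars for the $G_m$ gives the first statement.
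\end{proof}

\section{Transforming General Systems}\label{gen}

The proof of PSPACE-completeness is finished. Theorem~2 of \cite{MS13} also provides an explicit transformation of an arbitrary system into a star-like one that preserves reachability. Swapping gives such a transformation for every connected architecture.

Let $\Sys$ be an interaction system with components $1,\dots,m$, initial state $q^0$ and, without loss of generality, disjoint local state sets. Write each interaction as a word by listing its ports in a fixed order. Let $W$ consist of the empty word $\varepsilon$ and all suffixes of these words. The tokens are the elements of the disjoint union of $W,Q_1,\dots,Q_m$, and $R'$ consists of
\begin{enumerate}
\item[a)] all swaps,
\item[b)] $(\varepsilon,v)\mapsto(\alpha,v)$ for each $\alpha\in\Int$ and each token $v$,
\item[c)] $(aw,u)\mapsto(w,u')$ for each $aw\in W$ and each local transition $u\tr{a}_iu'$ of $\Sys$.
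\end{enumerate}
For a connected graph $G$ on $\{0,\dots,m\}$ put $\Sys'=\Sys\bigl(G,R',(\varepsilon,q_1^0,\dots,q_m^0)\bigr)$. By Remark~\ref{size}, this system has interaction graph $G$ and can be computed in polynomial time.

\begin{theorem}
Let $\Sys$ have components $1,\dots,m$ with $m\geq1$, and let $G$ be a connected graph on $\{0,\dots,m\}$. A global state $q$ is reachable in $\Sys$ iff $(\varepsilon,q_1,\dots,q_m)$ is reachable in $\Sys'$.
\end{theorem}

\begin{proof}
Every reachable state of $\Sys'$ consists, in some order, of one word from $W$ and one state from each $Q_i$. The transpositions along the edges of a connected graph generate all permutations of its nodes. Swaps can therefore produce any order, and we may disregard both the order and the swaps. A path from a state with word $\varepsilon$ to the next such state then writes an interaction $\alpha$ by b) and removes its ports one by one by c), taking for each port a local transition with that label. As these ports belong to different components, such paths have exactly the effects of the global transitions of $\Sys$ labeled $\alpha$. Both directions follow by induction on the length of a path.
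\end{proof}

\section{Conclusion and Related Work}\label{con}

Lines and stars are hard for a common reason: they are connected, and neighbors can exchange their states. The results for these two classes are due to \cite{MS13}, and tree-like systems were treated earlier in \cite{MS10}. Our tokens carry tape positions, so the local state sets grow linearly with $m$. In the linear construction of \cite{MS13} their size depends only on the machine. This makes no difference to PSPACE-completeness, but our proof does not give that additional feature.

Each of the three rules of Section~\ref{main} has a precedent. The step rule is the classical simulation of a space-bounded machine by a Petri net, with one token for the head and one for each cell; see Jones, Landweber and Lien \cite{JLL77} and Esparza's survey \cite{Esp98}. Angluin, Aspnes, Diamadi, Fischer and Peralta \cite{AADFP06} let agents exchange their states in order to run a population protocol for the complete graph on any connected graph. For reachability, unrestricted swaps are enough. The finish rule carries out the idea of spreading acceptance from neighbor to neighbor, which is sketched in \cite{MS13} with reference to \cite{MS10}. Rewriting of neighboring pairs as in Definition~\ref{rules} is also studied in the form of surface chemical reaction networks \cite{Ala23} and, on paths, of string rewriting systems \cite{Wro14}. PSPACE-completeness results are known in both settings.

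The closest short argument we know of is the lower bound of Delpy, Muscholl and Sutre \cite[Theorem~3.6]{DMS24} for machines that communicate through mailboxes. There each process runs a finite automaton, and letters are relayed from one process to the next. This pattern can be adapted to interaction systems. It rests, however, on Kozen's theorem that intersection nonemptiness for finite automata is PSPACE-complete \cite{Koz77}, whose proof contains an encoding of Turing machines. On top of that it needs a relay protocol that makes all processes read the same word. Theorem~\ref{sim} dispenses with the intermediate problem and with the protocol, and treats the line and the star together.

\begin{thebibliography}{99}

\bibitem{Ala23} R.~M. Alaniz et al. Complexity of reconfiguration in surface chemical reaction networks. arXiv:2303.15556, 2023.

\bibitem{AADFP06} D.~Angluin, J.~Aspnes, Z.~Diamadi, M.~J. Fischer and R.~Peralta. Computation in networks of passively mobile finite-state sensors. \emph{Distributed Computing} 18(4):235--253, 2006.

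\bibitem{DMS24} R.~Delpy, A.~Muscholl and G.~Sutre. An automata-based approach for synchronizable mailbox communication. arXiv:2407.06968. Preliminary version in CONCUR 2024.

\bibitem{Esp98} J.~Esparza. Decidability and complexity of Petri net problems -- an introduction. In \emph{Lectures on Petri Nets I}, LNCS 1491, pp.~374--428, 1998.

\bibitem{GS05} G.~G\"ossler and J.~Sifakis. Composition for component-based modeling. \emph{Science of Computer Programming} 55:161--183, 2005.

\bibitem{JLL77} N.~D. Jones, L.~H. Landweber and Y.~E. Lien. Complexity of some problems in Petri nets. \emph{Theoretical Computer Science} 4(3):277--299, 1977.

\bibitem{Koz77} D.~Kozen. Lower bounds for natural proof systems. In \emph{FOCS 1977}, pp.~254--266.

\bibitem{MM08} M.~Majster-Cederbaum and C.~Minnameier. Everything is PSPACE-complete in interaction systems. In \emph{ICTAC 2008}, LNCS 5160, pp.~216--227.

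\bibitem{MS10} M.~Majster-Cederbaum and N.~Semmelrock. Reachability in tree-like component systems is PSPACE-complete. \emph{Electronic Notes in Theoretical Computer Science} 263:197--210, 2010.

\bibitem{MS13} M.~Majster-Cederbaum and N.~Semmelrock. Reachability in cooperating systems with architectural constraints is PSPACE-complete. In \emph{GRAPHITE 2013}. arXiv:1312.7615.

\bibitem{Sav70} W.~J. Savitch. Relationships between nondeterministic and deterministic tape complexities. \emph{Journal of Computer and System Sciences} 4(2):177--192, 1970.

\bibitem{Wro14} M.~Wrochna. Reconfiguration in bounded bandwidth and treedepth. arXiv:1405.0847, 2014.

\end{thebibliography}
\end{document}
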